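# Classification with Reject Option: A Short Proof of the Singleton Error Rate of Conformal Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that may abstain is useful only if we know how often it is wrong when it does answer. Conformal prediction (CP) gives such a classifier: answer when the prediction set holds exactly one label. Hallberg Szabadváry et al. (2025) showed that, for a smoothed binary conformal predictor at significance level $\varepsilon$, these answers are wrong with probability $(\varepsilon-\mathbb P(E))/\mathbb P(S)$. Here $E$ and $S$ are the events of an empty and a singleton prediction. Their proof rests on the exact validity theorem of CP.

We prove the result in full from the definitions. Examples with different nonconformity scores have disjoint ranges of p-values, so the p-value of the true label has density at most one. The formula follows from this bound. The proof uses no validity theorem, quantile, sorting of scores or conditioning on the bag of examples.

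## Highlights

- **A Self-Contained Proof:** The singleton error rate follows from one counting inequality and one use of exchangeability.
- **No Added Assumptions:** The proof covers every exchangeable distribution, nonconformity measure and trial, with ties allowed.
- **Independence from the Same Inequality:** The main proof does not need independence of errors, but repeating its key step recovers that property too.

## 1 Introduction

In many applications of machine learning, it is better to pass a difficult case to a human than to guess. The resulting trade-off between errors and rejections was analysed by Chow (1970), and later work is surveyed by Hendrickx et al. (2024). Conformal prediction (Vovk et al., 2022) offers a distribution-free way to decide when to abstain, by keeping only the prediction sets that name a single label.

The main result of Hallberg Szabadváry et al. (2025), their Proposition 2, is the exact error probability of these predictions. They trace the expression to Linusson et al. (2016) and Bortolussi et al. (2019). Their derivation combines the law of total probability with two results quoted from Vovk et al. (2022): smoothed conformal predictors are exactly valid, and the p-value of the true label is uniform. These citations carry the difficulty, because the formula, whenever it is defined, is equivalent to the overall error probability being $\varepsilon$. A complete proof must therefore establish that fact as well.

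Several arguments for it are known. The one going back to Vovk (2002) conditions on the bag of examples and reverses time. Angelopoulos et al. (2024, Lemma 9.4) locate an empirical quantile of the scores, count the scores below it and at it, and split into cases. Uniformity is also an instance of general theorems on randomised p-values (Rüschendorf, 2009; Gurevich & Vovk, 2017).

The simplest argument we know of, and the closest to ours, works with classes of tied scores. A concise version is given by Corradini et al. (2026). One conditions on the multiset of scores, finds the conditional probability of each class, orders the classes, and checks that their p-value intervals partition $[0,1]$ with lengths equal to those probabilities.

Our contribution is to show that the disjointness of these intervals is enough, so that the other steps can be dropped. Disjointness bounds the density of the p-value by one, and equality is then forced because probabilities sum to one. The ingredients are not new. Treating a randomised p-value as a uniform distribution on an interval is standard (see, e.g., Geyer & Meeden, 2005), as is averaging over permutations (Hoeffding, 1952). We claim only the shorter route.

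Section 2 defines the classifier with reject option, and Section 3 recalls smoothed CP. The whole proof is in Section 4. Section 5 gives an example that can be checked by hand, and Section 6 concludes. The appendices, which the main proof does not use, treat independence of errors and other settings.

## 2 Binary Classification with Reject Option

An example is a pair $z=(x,y)$, where the object $x$ lies in a measurable space $\boldsymbol X$ and the label $y$ lies in a set $\boldsymbol Y$ with two elements. Any method that outputs a prediction set $\Gamma\subseteq\boldsymbol Y$ defines a classifier with reject option. Following Hallberg Szabadváry et al. (2025), we distinguish three events:

- $E$: the set is empty, which is a novelty rejection;
- $S$: the set is a singleton, and its element is the accepted prediction;
- $D$: the set holds both labels, which is an ambiguity rejection.

We write $\mathrm{err}$ for the event that the true label is not in $\Gamma$. The reject rate is $1-\mathbb P(S)$, and the error rate of the accepted predictions is $\mathbb P(\mathrm{err}\mid S)$.

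## 3 A Brief Review of Smoothed Conformal Prediction

At trial $n$ of the online protocol, we have seen $z_1,\dots,z_{n-1}$ and $x_n$, and we must predict $y_n$. The examples are assumed to be exchangeable, so permuting $z_1,\dots,z_n$ does not change their joint distribution. The data sequence may be finite or infinite.

### Nonconformity Scores

A nonconformity measure is a measurable function $A$ that assigns a value in $[-\infty,\infty]$ to a bag (multiset) of examples together with one example. With $\Sigma$ denoting the bag of $z_1,\dots,z_n$, the scores are $\alpha_i:=A(\Sigma,z_i)$. We count the scores greater than $\alpha_i$ and those tied with it:

$$
g_i:=|\{j\le n:\alpha_j>\alpha_i\}|,\qquad t_i:=|\{j\le n:\alpha_j=\alpha_i\}|\ge 1 .
$$

### p-values and Prediction Sets

Let $\tau_1,\tau_2,\dots$ be uniform on $[0,1]$, independent of each other and of the data. The smoothed p-value at trial $n$ is

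$$
p_n:=\frac{g_n+\tau_n t_n}{n}\in[0,1]. \tag{1}
$$

The smoothed conformal predictor evaluates (1) with each candidate label in place of $y_n$. Its prediction set $\Gamma_n^\varepsilon$ consists of the candidates whose value exceeds $\varepsilon$. In particular, $\mathrm{err}=\{p_n\le\varepsilon\}$.

## 4 Error Rate of the Singleton Predictions

Fix a trial $n$ and compute all scores with the true labels. For $i\le n$ and $u\in[0,1]$, put

$$
I_i:=\Big(\frac{g_i}{n},\frac{g_i+t_i}{n}\Big),\qquad w_i(u):=\frac{\mathbf 1\{u\in I_i\}}{t_i}.
$$

If $\alpha_i>\alpha_j$, every score that is at least $\alpha_i$ exceeds $\alpha_j$. Thus $g_i+t_i\le g_j$, and $I_i$ and $I_j$ are disjoint. So if $u$ lies in some $I_i$, only the $t_i$ indices tied with $i$ have nonzero weight at $u$, and each has weight $1/t_i$. Hence, for every $u$,

$$
\sum_{i=1}^n w_i(u)\le 1. \tag{2}
$$

This inequality is all we need.

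**Proposition 1** (Hallberg Szabadváry et al., 2025, Proposition 2). *Let a smoothed conformal predictor process an exchangeable sequence of examples with binary labels in the online setting. At every trial and for every $\varepsilon\in(0,1)$, we have $\mathbb P(E)\le\varepsilon\le 1-\mathbb P(D)$. If $\mathbb P(S)>0$, the error probability of a singleton prediction is*

$$
\sigma:=\mathbb P(\mathrm{err}\mid S)=\frac{\varepsilon-\mathbb P(E)}{\mathbb P(S)}. \tag{3}
$$

**Proof.** Given any of the finitely many values of $(g_n,t_n)$, the p-value (1) is uniform on $I_n$, with density $n\,w_n(u)$. Swapping $z_i$ and $z_n$ preserves the bag and turns $w_n$ into $w_i$, so exchangeability gives $\mathbb E\,w_n(u)=\mathbb E\,w_i(u)$. By (2), the density of $p_n$ therefore satisfies

$$
n\,\mathbb E\,w_n(u)=\mathbb E\sum_{i=1}^n w_i(u)\le 1. \tag{4}
$$

Integrating over $[0,\varepsilon]$ and over $(\varepsilon,1]$ gives $\mathbb P(\mathrm{err})\le\varepsilon$ and $1-\mathbb P(\mathrm{err})\le1-\varepsilon$, so $\mathbb P(\mathrm{err})=\varepsilon$. An empty set always errs and a double set never does, so

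$$
\varepsilon=\mathbb P(E)+\mathbb P(\mathrm{err}\cap S). \tag{5}
$$

The right-hand side lies between $\mathbb P(E)$ and $\mathbb P(E)+\mathbb P(S)=1-\mathbb P(D)$. Subtracting $\mathbb P(E)$ and dividing by $\mathbb P(S)$ gives (3). $\square$

**Remark 1.** The condition $\mathbb P(S)>0$ is implicit in the original statement, since neither side of (3) is defined without it. The probabilities are taken over the examples and $\tau_n$, and $\mathbb P(E)$, $\mathbb P(S)$ and $\sigma$ may depend on $n$.

## 5 A Numerical Example

Suppose the labels are independent and equal to $1$ with probability $\theta$, and write $q:=\theta(1-\theta)$. Ignore the objects, and let the score of an example be the number of examples in the bag that have the other label. Take $n=3$ and $\varepsilon\le1/3$.

If $y_1\ne y_2$, both candidate labels have p-value $(1+2\tau_3)/3$, so the prediction is almost surely double. If $y_1=y_2$, which has probability $1-2q$, the repeated label has p-value $\tau_3$ and the other has p-value $\tau_3/3$. The set is then empty for $\tau_3\le\varepsilon$ and a singleton for $\varepsilon<\tau_3\le3\varepsilon$. Thus

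$$
\mathbb P(E)=(1-2q)\varepsilon,\qquad \mathbb P(S)=2(1-2q)\varepsilon,
$$

and (3) gives $\sigma=q/(1-2q)$.

Every accepted prediction is the repeated label, so we can confirm this directly:

$$
\mathbb P(y_3\ne y_1\mid y_1=y_2)=\frac{\theta^2(1-\theta)+\theta(1-\theta)^2}{1-2q}=\frac{q}{1-2q}.
$$

For $\theta=0.9$, the singleton error rate is $9/82\approx0.11$, however small $\varepsilon$ is.

## 6 Conclusions

We have derived the singleton error rate, and the bounds that accompany it, from the definition of a smoothed conformal predictor. The inequalities (2) and (4) replace both results quoted in the original proof.

The argument by tie classes is already short, and our saving over it lies mainly in what has to be established. We never identify the conditional distribution of the test score given the bag, compute the probability of a class, order the classes, or show that their intervals cover $[0,1]$. Exchangeability is used only to equate $n$ expectations. Because no bag is conditioned on, the same step also applies to several trials at once, as Appendix A shows.

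## Appendix A: More Details on Validity

The validity theorem quoted in the original proof also states that errors at different trials are independent. This too follows from (2). The observation that later p-values ignore the order of earlier examples comes from the classical proof (Vovk, 2002; Vovk et al., 2022).

**Proposition 2** (Vovk et al., 2022). *If $z_1,\dots,z_N$ are exchangeable, then $p_1,\dots,p_N$ are independent and uniform on $[0,1]$. In particular, errors occur independently, each with probability $\varepsilon$.*

**Proof.** Write $w_{n,i}$ for the weight $w_i$ at trial $n$. Fix $(u_1,\dots,u_N)\in[0,1]^N$ and put

$$
R_n:=\prod_{m=n+1}^{N} m\,w_{m,m}(u_m),\qquad n=0,\dots,N,
$$

so that $R_N=1$. Given the data, the p-values are independent with joint density $R_0$. Their unconditional joint density is therefore $\mathbb E R_0$.

The factor with index $m$ depends only on $z_m$ and the bag of $z_1,\dots,z_m$. For $i\le n$, swapping $z_i$ and $z_n$ thus leaves $R_n$ unchanged, while turning $w_{n,n}$ into $w_{n,i}$. By exchangeability and (2),

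$$
\mathbb E R_{n-1}=n\,\mathbb E\big[w_{n,n}(u_n)R_n\big]=\mathbb E\Big[R_n\sum_{i=1}^n w_{n,i}(u_n)\Big]\le\mathbb E R_n .
$$

Hence $\mathbb E R_0\le\mathbb E R_N=1$. A probability density on $[0,1]^N$ that is at most one equals one almost everywhere. $\square$

## Appendix B: More Details on Other Settings

### B.1 Inductive Conformal Predictors

A smoothed offline inductive predictor fits its score function on a proper training set. It then applies (1) to the scores of $h$ calibration examples and one test example. Swapping the test example with a calibration example leaves the score function unchanged and exchanges their scores. The proof of Proposition 1 therefore applies with $n=h+1$.

The probabilities in (3) then average over the training and calibration data. Training-conditional guarantees, which Hallberg Szabadváry et al. (2025) discuss in their appendix, are separate statements that we do not address.

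### B.2 Mondrian Conformal Predictors

Let $\kappa$ assign each example to one of finitely many categories. A smoothed Mondrian predictor computes (1) within the category $k$ of the candidate example and compares the result with a level $\varepsilon_k$.

Condition on a value of $(\kappa(z_1),\dots,\kappa(z_n))$ that has positive probability and last entry $k$. Swapping two examples of category $k$ preserves this event and exchanges their scores. The argument of Section 4, applied to those examples, gives (5) conditionally, with $\varepsilon_k$ in place of $\varepsilon$. Averaging over all such category sequences yields

$$
\mathbb P_k(\mathrm{err}\mid S)=\frac{\varepsilon_k-\mathbb P_k(E)}{\mathbb P_k(S)},\qquad \mathbb P_k:=\mathbb P(\,\cdot\mid\kappa(z_n)=k),
$$

whenever these conditional probabilities are defined.
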